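# A Short Proof of the Coloring Bound for the McCormick Relaxation of Bilinear Functions with Positive Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract** Luedtke, Namazifar and Linderoth proved that if a bilinear function has positive coefficients and its graph has a coloring with $\chi$ colors, then the gap between its McCormick estimators is at most $2-1/\lceil\chi/2\rceil$ times the gap between its concave and convex envelopes. We give a short proof with the same, best possible, constant. Earlier arguments first reduce the problem to half-integral points. Ours works directly at any point of the unit cube and uses only Jensen's inequality and the length of the intersection of two intervals. For coefficients of arbitrary sign and $n$ variables, the same lemma and a classical random-sign argument give a factor below $2\sqrt n$, compared with the $600\sqrt n$ of Boland, Dey, Kalinowski, Molinaro and Rigterink.

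**Keywords** Global optimization · Bilinear function · McCormick relaxation

## 1 Introduction

Global optimization solvers commonly relax a sum of products one product at a time, and it is useful to know how much is lost by doing so. We consider this question for bilinear functions

$$b(x)=\sum_{ij\in E}a_{ij}x_ix_j,\qquad x\in H=[0,1]^n, \tag{1}$$

where $G=(N,E)$ is a simple graph on $N=\{1,\dots,n\}$. The relaxation of McCormick [9] replaces each product $x_ix_j$ by a variable $y_{ij}$ satisfying

$$\max\{x_i+x_j-1,0\}\le y_{ij}\le\min\{x_i,x_j\}. \tag{2}$$

For fixed $x$, let $\operatorname{mcgap}[b](x)$ be the difference between the largest and smallest values of $\sum_{ij\in E}a_{ij}y_{ij}$ subject to (2). The corresponding quantity for the convex hull relaxation is

$$\operatorname{chgap}[b](x)=\operatorname{cav}[b](x)-\operatorname{vex}[b](x),$$

where $\operatorname{cav}[b]$ is the least concave overestimator of $b$ on $H$ and $\operatorname{vex}[b]$ is the greatest convex underestimator.

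The main theorem of Luedtke, Namazifar and Linderoth [7, Theorem 6] (see also [8]) bounds the ratio of these gaps by $2-1/\lceil\chi/2\rceil$ when all coefficients are positive and $G$ has a coloring with $\chi$ colors. Their proof has three stages. First, a theorem on concave envelopes of sums [10], a concave minimization argument and Padberg's half-integrality theorem [11] reduce the claim to points in $\{0,1/2,1\}^n$. Second, the gaps at those points are estimated in terms of cuts in an induced subgraph. Third, a heavy cut is built from a heavy matching [6] after the color classes have been contracted.

Boland et al. [1] made the second stage exact and stated the reduction to cuts as a separate result [1, Corollary 1]. Combining that corollary with a standard cut bound, such as [12, Corollary 2.3], is the shortest earlier route to the theorem that we know. The corollary, however, still rests on concave minimization and half-integrality.

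We show that no reduction to special points is needed. Represent each $x_i$ by an interval of length $x_i$, pushed against the left or right end of $[0,1]$. Two intervals at the same end overlap by the upper bound in (2), and two at opposite ends overlap by the lower bound. Sending a random half of the colors to each end then proves the theorem.

The ingredients are known. Representing a point of the cube by subsets of an interval is the method of Zuckerberg [15], which Gupte et al. [4] simplified and used to obtain exact convex hull descriptions for bilinear functions. Placing all intervals at one end is the rounding behind the Lovász extension, whose role in envelope formulas is developed in [14]. Using both ends is the Bernoulli case of a coupling used by Huber and Marić [5, Theorem 2] to produce prescribed correlations, and it goes back to the Fréchet–Hoeffding bounds. Splitting the colors into two equal groups is the standard argument for the cut bound mentioned above. Our contribution is the observation that this coupling compares the two gaps directly at every point, which we have not seen in earlier work. None of these cited results is assumed in our proofs.

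In §2.1 we prove the interval lemma, and in §2.2 we deduce the theorem. These two subsections contain the entire proof. In §2.3 we apply the lemma to coefficients of arbitrary sign. The examples in §3 show how tight the bounds are. They also show that the mixed-sign bound stated in the technical report [7, Theorem 7] is false, so that it has to be replaced rather than reproved. Some final remarks are in §4.

*Notation:* For $S\subseteq N$, $\delta(S)$ is the set of edges with exactly one end in $S$. For edge weights $w$ and $F\subseteq E$, we write $w(F)=\sum_{ij\in F}w_{ij}$. A coloring gives different colors to the two ends of every edge. Probability and expectation are written $\mathbb P$ and $\mathbb E$, and $\mathbf 1$ is the all-ones vector.

## 2 Approximation bounds for bilinear functions

### 2.1 Preliminaries

Fix $x\in H$ and give each edge the weight

$$w_{ij}=a_{ij}\bigl(\min\{x_i,x_j\}-\max\{x_i+x_j-1,0\}\bigr).$$

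The variables $y_{ij}$ range independently over the intervals (2), so

$$\operatorname{mcgap}[b](x)=\sum_{ij\in E}|w_{ij}|. \tag{3}$$

**Lemma 1** *For any real coefficients $a_{ij}$ and any $S,T\subseteq N$,*

$$\operatorname{chgap}[b](x)\ge w(\delta(S))-w(\delta(T)).$$

*Proof* Let $I_i=[0,x_i]$ for $i\in S$ and $I_i=[1-x_i,1]$ for $i\notin S$. Draw $U$ uniformly from $[0,1]$, and let $X_i$ be $1$ if $U\in I_i$ and $0$ otherwise. Then $\mathbb E X=x$, and $\mathbb E[X_iX_j]$ is the length of $I_i\cap I_j$. This length is $\max\{x_i+x_j-1,0\}$ for edges in $\delta(S)$ and $\min\{x_i,x_j\}$ for all other edges. Therefore

$$\mathbb E\,b(X)=M-w(\delta(S)),\qquad\text{where } M=\sum_{ij\in E}a_{ij}\min\{x_i,x_j\}.$$

By Jensen's inequality,

$$\operatorname{vex}[b](x)\le\mathbb E\operatorname{vex}[b](X)\le \mathbb E\,b(X)\le\mathbb E\operatorname{cav}[b](X)\le\operatorname{cav}[b](x).$$

Thus $M-w(\delta(S))$ lies between $\operatorname{vex}[b](x)$ and $\operatorname{cav}[b](x)$. The same holds for $M-w(\delta(T))$, and subtracting gives the claim. $\square$

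### 2.2 Positive coefficients

We can now prove the theorem of Luedtke, Namazifar and Linderoth.

**Theorem 1 ([7])** *Let $b$ have the form (1) with $a_{ij}>0$ for all $ij\in E$. Suppose $G$ has a coloring with $\chi$ colors, and let $k=\lceil\chi/2\rceil$. Then*

$$\operatorname{mcgap}[b](x)\le\Bigl(2-\frac1k\Bigr)\operatorname{chgap}[b](x)\qquad\forall x\in H.$$

*The factor equals $2-2/\chi$ for even $\chi$ and $2-2/(\chi+1)$ for odd $\chi$.*

*Proof* Add an unused color if necessary, so that there are $2k$ colors. Choose $k$ of them uniformly at random, and let $S$ be the set of nodes whose color is chosen. The ends of an edge $ij$ have different colors. Whichever half contains the color of $i$, exactly $k$ of the other $2k-1$ colors lie in the opposite half. By symmetry,

$$\mathbb P\bigl(ij\in\delta(S)\bigr)=\frac{k}{2k-1}\qquad\forall ij\in E. \tag{4}$$

Since $w\ge0$, Lemma 1 with $T=\emptyset$, together with (3) and (4), gives

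$$\operatorname{chgap}[b](x)\ge\mathbb E\,w(\delta(S))=\frac{k}{2k-1}\sum_{ij\in E}w_{ij}=\frac{k}{2k-1}\operatorname{mcgap}[b](x).\qquad\square$$

For $\chi=2$ the two gaps coincide, which recovers the result of Coppersmith et al. [3] for bipartite graphs with positive coefficients.

*Remark 1* Theorem 1, and Theorem 2 below, hold on any box $[\ell,u]$. A variable with $\ell_i=u_i$ contributes only affine terms, which are relaxed exactly, so assume $\ell_i<u_i$ for all $i$. The substitution $x_i=\ell_i+(u_i-\ell_i)x_i'$ multiplies $a_{ij}$ by the positive number $(u_i-\ell_i)(u_j-\ell_j)$ and adds an affine function to $b$. The McCormick inequalities are the linearized products of the bound constraints, so they become (2). The added affine function changes neither gap.

### 2.3 Coefficients of arbitrary sign

For arbitrary signs, Boland et al. [1] improved the factor $n$ of the journal version [8] to $600\sqrt n$, and showed that the order $\sqrt n$ is necessary. We follow their plan: split the nodes into two parts, randomize on one part, and choose greedily on the other. This is the classical argument for switching rows and columns of a sign matrix [2]. The smaller constant comes from comparing two cuts, rather than producing a single cut of large absolute weight, and from estimating the mean of a random sum directly.

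The estimate we need is a weak form of Khintchine's inequality [13]. An elementary proof is in the appendix.

**Lemma 2** *Let $d\ge1$, let $c\in\mathbb R^d$, and let $s_1,\dots,s_d$ be independent and uniform on $\{-1,1\}$. Then*

$$\mathbb E\Bigl|\sum_{i=1}^d c_is_i\Bigr|\ge\frac1{\sqrt{2d}}\sum_{i=1}^d|c_i|.$$

**Theorem 2** *Let $b$ have the form (1) with arbitrary real coefficients. Suppose $G$ has a coloring with $\chi$ colors, and let $k=\lceil\chi/2\rceil$. Then*

$$\operatorname{mcgap}[b](x)\le\Bigl(2-\frac1k\Bigr)\sqrt n\;\operatorname{chgap}[b](x)\qquad\forall x\in H.$$

*Proof* We may assume $\operatorname{mcgap}[b](x)>0$. By (3) and (4), some $L\subseteq N$ satisfies

$$W:=\sum_{ij\in\delta(L)}|w_{ij}|\ge\frac{k}{2k-1}\operatorname{mcgap}[b](x). \tag{5}$$

After passing to the complement if necessary, $1\le|L|\le n/2$. Put $w_{ij}=0$ for nonedges. For independent uniform signs $s_i$, $i\in L$, Lemma 2 gives

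$$\mathbb E\sum_{j\notin L}\Bigl|\sum_{i\in L}w_{ij}s_i\Bigr|\ge\frac W{\sqrt n}.$$

Fix signs on $L$ for which the sum is at least $W/\sqrt n$. For each $j\notin L$, choose $s_j\in\{-1,1\}$ so that $s_j\sum_{i\in L}w_{ij}s_i\ge0$.

Let $T=\{i\in N\mid s_i=1\}$, and let $S$ be the symmetric difference of $T$ and $L$. An edge outside $\delta(L)$ belongs to both or neither of $\delta(S)$ and $\delta(T)$. An edge $ij\in\delta(L)$ belongs only to $\delta(S)$ if $s_is_j=1$, and only to $\delta(T)$ if $s_is_j=-1$. By Lemma 1,

$$\operatorname{chgap}[b](x)\ge w(\delta(S))-w(\delta(T))=\sum_{ij\in\delta(L)}w_{ij}s_is_j\ge\frac W{\sqrt n}.$$

Combining this with (5) completes the proof. $\square$

## 3 Worst-case examples

Both examples use the center $\hat x=\frac12\mathbf 1$ of the cube. Regard $b$ as a polynomial on $\mathbb R^n$, and suppose $\alpha\le b(s)\le\beta$ for all $s\in\{-1,1\}^n$. Since $b$ is affine in each variable, these bounds hold throughout $[-1,1]^n$.

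The function $h(x)=b(x)-\frac14b(2x-\mathbf 1)$ is affine, and $h+\alpha/4\le b\le h+\beta/4$ on $H$. Both envelopes therefore lie between these two affine functions. Together with (3), this gives

$$\operatorname{chgap}[b](\hat x)\le\frac{\beta-\alpha}4,\qquad\operatorname{mcgap}[b](\hat x)=\frac12\sum_{ij\in E}|a_{ij}|. \tag{6}$$

*Example 1* Let $G$ be the complete graph on $n=\chi\ge2$ nodes, with all coefficients equal to one. For sign vectors, $b(s)=\frac12\bigl((\sum_i s_i)^2-\chi\bigr)$. We can thus take $\beta-\alpha=\chi^2/2$ for even $\chi$ and $\beta-\alpha=(\chi^2-1)/2$ for odd $\chi$. Since $\operatorname{mcgap}[b](\hat x)=\chi(\chi-1)/4$, the ratio of the gaps is at least $2-2/\chi$ and $2-2/(\chi+1)$, respectively. Hence Theorem 1 is tight for every $\chi\ge2$, as was observed numerically in [7] for $\chi\le7$.

The next example is a bipartite version of a construction in [1], where it is also noted that bipartiteness does not prevent a ratio of order $\sqrt n$.

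*Example 2* Let $m$ be a power of two, and let $A$ be an $m\times m$ Hadamard matrix, so that $A$ has entries $\pm1$ and $A^{\mathsf T}A=mI$. Let $n=2m$ and

$$b(x)=\sum_{i,j=1}^mA_{ij}x_ix_{m+j}.$$

The graph is bipartite. For $s',s''\in\{-1,1\}^m$ we have $|s'^{\mathsf T}As''|\le\|s'\|_2\|As''\|_2=m^{3/2}$. By (6),

$$\operatorname{chgap}[b](\hat x)\le\frac{m^{3/2}}2,\qquad\operatorname{mcgap}[b](\hat x)=\frac{m^2}2.$$

The ratio is at least $\sqrt{n/2}$, which is within a factor $\sqrt2$ of the bound in Theorem 2.

Theorem 7 of the report [7] asserts the factor $2(\chi-1)$ for arbitrary signs and even $\chi$, and hence the factor $2$ for bipartite graphs. Example 2 with $m=8$ contradicts this. The error is in Lemma 2 of [7], whose proof assumes that contracting color classes preserves the total positive weight. When the signs are mixed, edges between two classes can cancel. The case of positive coefficients is unaffected.

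## 4 Concluding remarks

Once each edge is weighted by its coefficient times the length of its McCormick interval at $x$, every cut gives a value between the two envelopes at $x$. The coloring bound for positive coefficients then follows by averaging over cuts.

The coloring enters the proof of Theorem 1 only through (4). Any random cut that contains each edge with probability at least $p>0$ gives the factor $1/p$ in the same way. For positive coefficients, the factor can therefore be replaced by the least such $1/p$, which is the fractional cut-covering number of $G$ studied by Šámal [12]. For arbitrary signs, we have not determined the best constant in front of $\sqrt n$.

## 5 Appendix

### 5.1 Proof of Lemma 2

By symmetry we may assume $c\ge0$. Let $m=\lfloor d/2\rfloor$. If $d$ is even, append a zero coefficient and one more independent sign, so that there are $2m+1$ signs. Let $\sigma\in\{-1,1\}$ be their majority.

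Fix $i$ and condition on the $2m$ signs other than $s_i$. If they sum to zero, then $\sigma=s_i$. Otherwise $\sigma$ does not depend on $s_i$. Hence $\mathbb E[\sigma s_i]=p_m$, where $p_m=\binom{2m}m4^{-m}$, and

$$\mathbb E\Bigl|\sum_ic_is_i\Bigr|\ge\mathbb E\Bigl[\sigma\sum_ic_is_i\Bigr]=p_m\sum_ic_i.$$

If $m=0$, then $p_m=1$ and we are done. Also $p_1=1/2$, and for $m\ge1$,

$$\frac{p_{m+1}}{p_m}=\frac{2m+1}{2m+2}\ge\sqrt{\frac m{m+1}},$$

because $(2m+1)^2\ge4m(m+1)$. By induction, $p_m\ge1/(2\sqrt m)$ for all $m\ge1$. This is at least $1/\sqrt{2d}$, since $2m\le d$. $\square$
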